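\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\IM}{I_{\mathrm{M}}}
\newcommand{\IP}{I_{\mathrm{P}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Finite-Sample Limits of Multi-Image Registration over Permutation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the registration of a fixed number of images with i.i.d.\ pixels, whose joint distribution has a finite alphabet and probabilities bounded below. The transformations form an arbitrary group of $M$ permutations of the $n$ pixels. We show that the equivocation of the registration equals an explicit maximum over subgroups, up to a finite-sample error. This error is controlled by the base size, the number of landmarks needed to determine a transformation on an invariant region. Nothing is assumed about fixed points, cycles, or commutativity.

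Suppose the base size is $o(\log M)$, the group has a transitive normalizer, and the multiinformation per pixel is $O(n^{-1}\log M)$. Then there is an all-or-nothing threshold where the partition information per pixel equals $n^{-1}\log M$. Above it, the max multiinformation decoder aligns all but $o(n)$ pixels without knowing the distribution. Below it, there are two images between which no algorithm aligns more than $o(n)$ pixels. Finally, for every group, this decoder is consistent whenever maximum likelihood is consistent on slightly noisier images, provided the partition information is comparable to the multiinformation. The proviso always holds for two images.
\end{abstract}

\section{Introduction}

Several images of one scene can be compared only after their pixels have been put in correspondence. When the images come from different devices, the relation between their intensities is usually unknown, and the standard remedy is to choose the alignment with the largest empirical mutual information \cite{ViolaW1997}. Two questions then arise. How many pixels does registration require at a given noise level? And does ignorance of the noise raise this number?

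Raman and Varshney posed these questions for i.i.d.\ pixels and a commutative group of $M$ pixel permutations, extending the delay estimation model of \cite{SteinZM1996}. In \cite{RamanV2017} they introduced the max multiinformation (MM) decoder, which for two images is the max mutual information (MMI) decoder. They studied its error exponent for polynomially many transformations with few cycles. In \cite{RamanV2020} they gave a finite-sample sufficient condition for two images and a known channel. To leading order it reads
\begin{equation}\label{eqn:RV}
(1-\gamma_n)\, n I(X;Y) \geq 3\log M,
\end{equation}
where $\gamma_n$ is the largest fraction of pixels fixed by a nontrivial transformation. They asked for matching converse and achievability results, and for a finite-sample analysis of universal decoders.

Sharp thresholds are known for particular actions of the symmetric group. These include database alignment \cite{CullinaMK2018,DaiCK2019}, graph matching \cite{WuXY2022}, and the matching of several Gaussian graphs \cite{VassauxM2025}. Closest to this paper is the work of Wang and Hu \cite{WangH2026} on several views of freely permuted records. They showed that the threshold is set by the partition information, also called shared information, and that subsets of views decide which pairs can be matched. This functional comes from secret key agreement \cite{CsiszarN2004} and also governs information-based clustering \cite{ChanAZKL2016,RamanV2017}. Our thresholds have the same form as theirs. Those works also allow distributions, such as Gaussian ones, that we do not treat.

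In this paper the group is arbitrary. The number of images is fixed, and the joint pixel distribution is bounded below on a finite alphabet. We prove three results.
\begin{enumerate}
\item The equivocation of the registration is an explicit maximum over subgroups, up to an error controlled by the base size $\beta$ of the group (Thm.~\ref{thm:main}). The error is of lower order when $\beta=o(\log M)$ and the total multiinformation is $O(\log M)$.
\item Under these two conditions, a group with a transitive normalizer has an all-or-nothing threshold where $n$ times the partition information equals $\log M$. The MM decoder attains it (Cors.~\ref{cor:converse} and \ref{cor:achieve}). For such groups, the factor $3/(1-\gamma_n)$ in \eqref{eqn:RV} becomes $1$ if a vanishing fraction of pixels may be misaligned. Registration is exact if $\gamma_n$ stays away from $1$.
\item For every group, whatever its base size, MM succeeds whenever a channel-aware decoder succeeds on slightly noisier images (Thm.~\ref{thm:universal}). For three or more images this requires the partition information to be comparable to the multiinformation.
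\end{enumerate}

The proofs count neither cycles nor permutations with a given overlap, on which the usual route to all-or-nothing results relies \cite{WuXY2022,NilesWeedZ2020}. We show instead that any partial registration nearly determines a coset of a subgroup with small orbits, and that symmetry spreads this knowledge over a whole region. The idea that symmetry can force capacity is due to Kudekar \emph{et al.} \cite{KudekarKMPSU2017}. Our sampling of subgroups resembles the pruning step of \cite{KoppartyRSW2018}. Classical universal decoding uses the independence of random codewords \cite{FederL1998}, which transformed copies of one image lack. We replace it by the spreading of small sets under noise, in the sense of Ahlswede and G\'acs \cite{AhlswedeG1976}.

Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:aware} determines the channel-aware limits, Sec.~\ref{sec:universal} treats universal decoding, and Sec.~\ref{sec:conclusion} concludes.

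\section{System Model}\label{sec:model}

There are $m\geq2$ images, each with $n$ pixels taking values in $[r]$. An i.i.d.\ scene viewed through a memoryless channel produces aligned images $\tX=(\tilde X_1,\dots,\tilde X_n)$. The tuples $\tilde X_i=(\tilde X_i^1,\dots,\tilde X_i^m)$ are i.i.d.\ with some law $P$ on $[r]^m$. The law may depend on $n$, but throughout we assume
\[
\min_y P(y)\geq p_0>0.
\]
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $m$ and $p_0$. Note that $r^m\leq1/p_0$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

The transformations form a known group $\Pi\leq S_n$ of order $M\geq2$. For $g=(g_1,\dots,g_m)\in\Pi^m$, let $\bfx_g$ be the collection of images with entries $(\bfx_g)^a_i=x^a_{g_a(i)}$, so that $(\bfx_g)_h=\bfx_{gh}$. We observe $\bfX=\tX_{\pi^{-1}}$, where $\pi$ is uniform on $\Pi^m$ and independent of $\tX$.

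Write $g_{ab}=g_bg_a^{-1}$. Pixel $i$ of image $a$ corresponds to pixel $\pi_{ab}(i)$ of image $b$, and the goal is to find $\bar\pi=(\pi_{ab})_{a,b}$. Equivalently, we seek $\pi$ up to right multiplication by a \emph{diagonal} element $(\sigma,\dots,\sigma)$.

\begin{defn}
For a partition $\calB$ of $[m]$, let $P_\calB=\prod_{B\in\calB}P_B$ be the product of the marginals on its blocks. Let $Q$ be the product of the $m$ single-image marginals. The \emph{multiinformation} and the \emph{partition information} are
\[
\IM=D(P\|Q),\qquad \IP=\min_{|\calB|\geq2}\frac{D(P\|P_\calB)}{|\calB|-1}.
\]
\end{defn}

For two images both equal the mutual information. We write $\theta=\sqrt{\IM}$. Every partition satisfies $D(P\|P_\calB)+D(P_\calB\|Q)=\IM$ and $P_\calB\geq p_0^m$. Pinsker's inequality thus gives, for any two partitions and every $y$,
\begin{equation}\label{eqn:close}
\left|\frac{P_\calB(y)}{P_{\calB'}(y)}-1\right|\leq C\theta,\qquad
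\left|\log\frac{P_\calB(y)}{P_{\calB'}(y)}\right|\leq C\theta .
\end{equation}
The laws $P$ and $Q$ are themselves of the form $P_\calB$.

\begin{defn}\label{defn:group}
Let $N$ be the normalizer of $\Pi$ in $S_n$. Let $\Pi_{(J)}$ be the subgroup of $\Pi$ that fixes every pixel of $J$.
\begin{itemize}
\item A \emph{region} is a union of orbits of $N$, possibly empty. We call $\Pi$ \emph{homogeneous} if $N$ is transitive. In particular, transitive groups are homogeneous.
\item The \emph{base size} $\beta$ is the least integer such that every region $J$ contains a set $J_0$ with $|J_0|\leq\beta$ and $\Pi_{(J_0)}=\Pi_{(J)}$.
\item The \emph{rate} is $R=\max_J\, \log|\Pi_{(J)}|/(n-|J|)$, the maximum being over regions $J\neq[n]$.
\end{itemize}
\end{defn}

Fixing a pixel that is not yet fixed at least halves a group, so $1\leq\beta\leq\log_2M$. Taking $J=\emptyset$ shows that $nR\geq\log M$. For a homogeneous group, $R=n^{-1}\log M$ and $\beta$ is the usual base size.

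\begin{defn}
The \emph{equivocation} is $H(\bar\pi|\bfX)$. For $g\in\Pi^m$, let $w(g)$ be the number of $i$ for which $g_1(i),\dots,g_m(i)$ are not all equal. An estimate $\hat\pi$ \emph{misaligns} $w(\pi^{-1}\hat\pi)$ pixels. Its \emph{error probability} $P_e$ is the probability that this number is positive.
\end{defn}

The maximum likelihood (ML) decoder maximizes $P^n(\bfX_g)$ over $g$, and it minimizes $P_e$. The MM decoder maximizes the multiinformation of the type $\hat P(\bfX_g)$, with ties broken arbitrarily. The single-image marginals of this type do not depend on $g$, so
\[
\hat\pi_{\rm MM}\in\arg\min_{g\in\Pi^m}H\big(\hat P(\bfX_g)\big)=\arg\max_{g\in\Pi^m}D\big(\hat P(\bfX_g)\|Q\big).
\]

We will use McDiarmid's inequality \cite{McDiarmid1989} in the following form. If a function of $n$ independent variables changes by at most $d$ when one variable changes, then it is sub-Gaussian about its mean with variance proxy $nd^2/4$.

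\section{Channel-Aware Image Registration}\label{sec:aware}

Revealing part of the registration gives a lower bound on the equivocation. We show that the best such bound is tight when the base size is small.

\subsection{Subgroups and Converse Arguments}

Let $\imath=\log(P/Q)$ be the information density. Since $Q^n(\bfx_g)=Q^n(\bfx)$, the log likelihood ratio of the candidate $\pi g$ to the truth is
\[
S(g)=\sum_{i=1}^n\imath\big((\tX_g)_i\big)-\sum_{i=1}^n\imath(\tilde X_i).
\]
It is unchanged when $g$ is multiplied on the right by a diagonal element. For a subgroup $\Lambda\leq\Pi^m$ put
\[
F(\Lambda)=\log\sum_{g\in\Lambda}e^{S(g)},\qquad f(\Lambda)=\E F(\Lambda).
\]
By \eqref{eqn:close}, changing one tuple $\tilde X_i$ changes every $S(g)$, and hence $F(\Lambda)$, by at most $C\theta$.

\begin{lemma}\label{lem:coset}
We have $f(\Lambda)=H(\pi|\bfX,\pi\Lambda)$ and $H(\bar\pi|\bfX)=f(\Pi^m)-\log M$. For subgroups $\Lambda',\Lambda''\leq\Lambda$,
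\begin{align}
0\leq f(\Lambda)-f(\Lambda')&=H(\pi\Lambda'|\bfX,\pi\Lambda)\leq\log[\Lambda:\Lambda'],\label{eqn:index}\\
f(\Lambda)-f(\Lambda'\cap\Lambda'')&\leq\big(f(\Lambda)-f(\Lambda')\big)+\big(f(\Lambda)-f(\Lambda'')\big).\label{eqn:subadd}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $\bfX$ and the coset $\pi\Lambda$, the true element has posterior probability $e^{-F(\Lambda)}$. This proves the first identity, and the chain rule gives \eqref{eqn:index}. The second identity is \eqref{eqn:index} with $\Lambda=\Pi^m$ and $\Lambda'$ the diagonal subgroup, for which $f=\log M$. The cosets $\pi\Lambda'$ and $\pi\Lambda''$ determine $\pi(\Lambda'\cap\Lambda'')$, which gives \eqref{eqn:subadd}.
\end{IEEEproof}

\begin{defn}
A \emph{pattern} $\bfB=(\calB_1,\dots,\calB_n)$ assigns a partition of $[m]$ to each pixel and is constant on the orbits of $N$. Let $J_{ab}$ be the region of pixels $i$ for which $a$ and $b$ share a block of $\calB_i$. Define
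\begin{align*}
\Gamma_\bfB&=\{g\in\Pi^m: g_a=g_b\text{ on }J_{ab}\text{ for all }a,b\},\\
\Psi(\bfB)&=\log\frac{|\Gamma_\bfB|}{M}-\sum_{i=1}^nD(P\|P_{\calB_i}).
\end{align*}
\end{defn}

Regions are invariant under $N$, which contains $\Pi$. Thus $\Gamma_\bfB$ is a subgroup, it contains the diagonal, and it is preserved when all coordinates are conjugated by one element of $N$. The coset $\pi\Gamma_\bfB$ reveals $\pi_{ab}$ on $J_{ab}$.

We next measure how well the other correspondences can be guessed. Given $\tX$, draw $g\in\Gamma_\bfB$ with probability $e^{S(g)-F(\Gamma_\bfB)}$, independently of $\pi$. Then $\pi$ and $\pi g$ are conditionally i.i.d.\ given $(\bfX,\pi\Gamma_\bfB)$. Since $(\pi g)_{ab}=\pi_bg_{ab}\pi_a^{-1}$, the \emph{overlap}
\begin{equation}\label{eqn:overlap}
q_{ab}(\bfB)=\frac1n\sum_{i\notin J_{ab}}\sum_{j}\E\Big[\Prob[\pi_{ab}(i)=j|\bfX,\pi\Gamma_\bfB]^2\Big]
\end{equation}
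satisfies
\begin{equation}\label{eqn:fixed}
n\,q_{ab}(\bfB)=\E\,\#\{i\notin J_{ab}:g_{ab}(i)=i\}.
\end{equation}

Neither $f(\Gamma_\bfB)$ nor $q_{ab}(\bfB)$ changes if $\pi$ is drawn uniformly from $\Gamma_\bfB$. We call this the \emph{restricted model}. A \emph{cell} is a pair $z=(j,B)$ with $B\in\calB_j$, and its value is $X_z=(X_j^a)_{a\in B}$. In the restricted model, the tuple $\tilde X_i$ is split among the cells $(\pi_a(i),B)$ with $a\in B\in\calB_i$. We call these cells \emph{partners} of one another. Each $X_z$ has law $P_B$ and is independent of $\pi$. The dependence among the cells in this model is
\[
\Delta(\bfB)=\sum_zH(X_z)-H(\bfX)\geq0 .
\]

\begin{lemma}\label{lem:converse}
Every pattern satisfies
\begin{equation}\label{eqn:identity}
f(\Gamma_\bfB)-\log M=\Psi(\bfB)+\Delta(\bfB).
\end{equation}
Hence $H(\bar\pi|\bfX)\geq\max_\bfB\Psi(\bfB)$. This maximum is zero if $\IP\geq R$, and positive otherwise.
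\end{lemma}
\begin{IEEEproof}
In the restricted model,
\[
I(\pi;\bfX)=H(\bfX)-nH(P)=\sum_iD(P\|P_{\calB_i})-\Delta(\bfB).
\]
Subtracting this from $\log|\Gamma_\bfB|$ gives \eqref{eqn:identity}. The lower bound follows from $f(\Pi^m)\geq f(\Gamma_\bfB)$.

The pattern with a single block everywhere has $\Psi=0$. For any pattern and $g\in\Gamma_\bfB$, the coordinates $g_1,\dots,g_{a-1}$ determine $g_a$ on the region $J_a=\bigcup_{b<a}J_{ab}$. Therefore
\[
\log\frac{|\Gamma_\bfB|}{M}\leq\sum_{a=2}^m\log|\Pi_{(J_a)}|\leq R\sum_{a=2}^m(n-|J_a|)=R\sum_i(|\calB_i|-1).
\]
So $\Psi\leq0$ when $\IP\geq R$. Conversely, let $J$ attain $R$ and let $\calB$ attain $\IP$. The pattern with one block on $J$, and equal to $\calB$ elsewhere, has $\Psi=(|\calB|-1)(n-|J|)(R-\IP)$.
\end{IEEEproof}

\subsection{Achievability Arguments}

By \eqref{eqn:identity}, the converse has two sources of slack. These are $\Delta(\bfB)$ and the cost $f(\Pi^m)-f(\Gamma_\bfB)$ of revealing the coset. The next lemma shows that the first is small unless some partners can be guessed.

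\begin{lemma}\label{lem:dependence}
Let $q=\max_{a\neq b}q_{ab}(\bfB)$. Then $\Delta(\bfB)\leq Cn\IM\,q^{1/m}$.
\end{lemma}
\begin{IEEEproof}
We work in the restricted model. Erase each cell independently with probability $\omega\in(0,1]$, and let $E$ be the erased set. Let $V_z$ consist of $E$ and the values of the unerased cells other than $z$.

For fixed $E$, expand $\Delta(\bfB)$ by the chain rule, with the erased cells last. Any cell has mutual information at most $\IM$ with all the other cells, even when $\pi$ is added to them. There are at most $mn$ cells, so averaging over $E$ gives
\begin{equation}\label{eqn:chain}
\Delta(\bfB)\leq\omega mn\IM+\sum_zI(X_z;V_z).
\end{equation}

Fix $z=(j,B)$, and let $\mathsf A$ be the random set of its $k=|\calB_j|-1$ partners. We may assume $k\geq1$, as otherwise $I(X_z;V_z)=0$. Let $W$ be the values of all cells other than $z$. For each possible value $A$ of $\mathsf A$, put
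\[
v_A(y)=\frac{P(y|X_A)}{P_B(y)}-1 .
\]
Then $\Prob[X_z=y|W,\pi]=P_B(y)(1+v_{\mathsf A}(y))$, and $|v_A(y)|\leq C\theta$ by \eqref{eqn:close}. Let $\bar v(y)=\E[v_{\mathsf A}(y)|V_z]$. Bounding divergence by $\chi^2$ gives
\[
I(X_z;V_z)\leq\sum_yP_B(y)\,\E[\bar v(y)^2].
\]

Given $\pi$ and $E\supseteq\mathsf A$, the partner values are independent of $V_z$, and $v_{\mathsf A}(y)$ has mean zero. Thus $\E[\mathbf 1\{\mathsf A\subseteq E\}v_{\mathsf A}(y)|V_z]=0$. Setting $\xi_A=1-\omega^{-k}\mathbf 1\{A\subseteq E\}$, we obtain
\[
\bar v(y)=\E[\xi_{\mathsf A}v_{\mathsf A}(y)|V_z].
\]
The variables $\xi_A$ are independent of $(W,\pi)$ and satisfy
\[
0\leq\E[\xi_A\xi_{A'}]=\omega^{-|A\cap A'|}-1\leq\omega^{1-m}|A\cap A'|.
\]
Since $V_z$ is a function of $(W,E)$, Jensen's inequality gives
\[
\E[\bar v(y)^2]\leq\E\Big[\Big(\sum_A\Prob[\mathsf A=A|W]\,\xi_Av_A(y)\Big)^2\Big]
\leq C\IM\,\omega^{1-m}\sum_{z'}\E\big[\Prob[z'\in\mathsf A|W]^2\big].
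\]
Replacing $W$ by $\bfX$ can only increase the last sum. A cell $z'=(j',B')$ is a partner of $z$ exactly when $B'\in\calB_j\setminus\{B\}$ and $\pi_{ab}(j)=j'$, for any $a\in B$ and $b\in B'$. Summing over $z$ and using \eqref{eqn:overlap} in \eqref{eqn:chain},
\[
\Delta(\bfB)\leq Cn\IM(\omega+\omega^{1-m}q).
\]
Take $\omega=q^{1/m}$, or let $\omega\to0$ if $q=0$.
\end{IEEEproof}

Now suppose some partners can be guessed. We show that the correspondence on a whole region can then be revealed at little cost. This is the only step that uses the base size. Put
\begin{equation}\label{eqn:eta}
\Sigma=\log M+n\IM,\qquad \eta=(\beta/\Sigma)^{1/11}.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose $q_{ab}(\bfB)\geq3\eta$. Then there is a region $J$ with $|J\setminus J_{ab}|\geq\eta n$ such that the pattern $\bfB'$, obtained by merging the blocks of $a$ and $b$ on $J$, satisfies
\[
f(\Gamma_\bfB)-f(\Gamma_{\bfB'})\leq C\eta^2\Sigma.
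\]
\end{lemma}
\begin{IEEEproof}
The hypothesis forces $\eta\leq1/3$. Set
\[
\lambda=\eta^{-9},\qquad t=\lceil\eta^8\Sigma\rceil,\qquad k=\lceil\eta^{-2}\rceil.
\]
Since $\eta^8\Sigma\geq\beta\geq1$, we have $t\leq2\eta^8\Sigma$. Call an orbit \emph{large} if it has more than $e^\lambda$ pixels. For a subgroup $K\leq\Pi$, define the subgroup
\[
\Lambda_K=\{h\in\Gamma_\bfB:h_a=\id,\ h_b\in K\},
\]
and put $Y(K)=F(\Lambda_\Pi)-F(\Lambda_K)$ and $d(K)=f(\Lambda_\Pi)-f(\Lambda_K)$.

Let $g$ be the random element in \eqref{eqn:fixed}. Every $h\in\Gamma_\bfB$ is uniquely an element of $\Lambda_\Pi$ times a diagonal element, and the first factor has $b$th coordinate $h_{ab}$. Hence, for every subgroup $K$ and every region $J$,
\begin{equation}\label{eqn:gauge}
\Prob[g_{ab}\in K|\tX]=e^{-Y(K)},\qquad f(\Gamma_\bfB)-f(\Gamma_{\bfB'})=d(\Pi_{(J)}).
\end{equation}

\emph{A random subgroup of small cost.} Draw pixels $u=(u_1,\dots,u_t)$ uniformly and independently of each other and of $(\tX,g)$. Let $\mathsf K_j$ be the pointwise stabilizer in $\Pi$ of those $u_1,\dots,u_j$ that $g_{ab}$ fixes, and let $\mathsf K=\mathsf K_t$. Then $g_{ab}\in\mathsf K$. Given $u$, the subgroup $\mathsf K$ lies in a fixed family of at most $2^t$ subgroups.

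By \eqref{eqn:gauge}, $\Prob[\mathsf K=K|\tX,u]\leq e^{-Y(K)}$. Therefore
\[
\E\,Y(\mathsf K)\leq H(\mathsf K|\tX,u)\leq t\log2 .
\]
For fixed $K$, the variable $d(K)-Y(K)$ is centered and sub-Gaussian with variance proxy $Cn\IM$. The expected maximum of $2^t$ such variables is at most $C\sqrt{tn\IM}$. Thus
\begin{equation}\label{eqn:cheap}
\E\,d(\mathsf K)\leq t\log 2+C\sqrt{t\Sigma}\leq C\eta^4\Sigma.
\end{equation}

\emph{Its orbits.} Let $x_j$ be the fraction of pixels that are fixed by $g_{ab}$ and lie in a large orbit of $\mathsf K_j$. This sequence is nonincreasing. Given $g$ and $u_1,\dots,u_j$, the pixel $u_{j+1}$ is of this kind with probability $x_j$. In that case $\log[\mathsf K_j:\mathsf K_{j+1}]>\lambda$. These logarithms sum to at most $\log M$, so
\[
\E x_t\leq\frac{\log M}{t\lambda}\leq\eta.
\]
Let $\phi(i)$ be the probability that the $\mathsf K$-orbit of $i$ is not large. By \eqref{eqn:fixed},
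\[
\sum_{i\notin J_{ab}}\phi(i)\geq3\eta n-\eta n=2\eta n.
\]
Hence $J=\{i:\phi(i)\geq\eta\}$ has $|J\setminus J_{ab}|\geq\eta n$. The tuples $\tilde X_i$ are exchangeable, so for $\nu\in N$ the pair $(\nu g\nu^{-1},\nu u)$ has the same law as $(g,u)$. Thus $\phi$ is constant on the orbits of $N$, and $J$ is a region.

\emph{Intersecting copies.} Let $\mathsf K^*$ be the intersection of $k$ independent copies of $\mathsf K$. Each pixel of $J$ lies in a large orbit of $\mathsf K^*$ with probability at most $e^{-k\eta}\leq2\eta^2$.

Choose $i_1,\dots,i_l\in J$, with $l\leq\beta$, whose pointwise stabilizer is $\Pi_{(J)}$. Let $M_j$ be the size of the orbit of $i_j$ under $\Pi_{(\{i_1,\dots,i_{j-1}\})}$, so that $\prod_jM_j\leq M$. The index $[\mathsf K^*:\mathsf K^*\cap\Pi_{(J)}]$ is the product of the corresponding orbit sizes for $\mathsf K^*$. The $j$th factor is at most $M_j$. It is also at most $e^\lambda$, unless $i_j$ lies in a large orbit of $\mathsf K^*$. Therefore
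\begin{equation}\label{eqn:smallindex}
\E\log[\mathsf K^*:\mathsf K^*\cap\Pi_{(J)}]\leq2\eta^2\log M+\beta\lambda\leq3\eta^2\Sigma.
\end{equation}

The map $K\mapsto\Lambda_K$ preserves intersections and does not increase indices. So \eqref{eqn:index} gives
\[
d(\Pi_{(J)})\leq d(\mathsf K^*\cap\Pi_{(J)})\leq d(\mathsf K^*)+\log[\mathsf K^*:\mathsf K^*\cap\Pi_{(J)}],
\]
and \eqref{eqn:subadd} gives $\E\,d(\mathsf K^*)\leq k\,\E\,d(\mathsf K)$. Taking expectations and using \eqref{eqn:cheap} and \eqref{eqn:smallindex}, we find $d(\Pi_{(J)})\leq C\eta^2\Sigma$. The lemma follows from \eqref{eqn:gauge}.
\end{IEEEproof}

\subsection{Fundamental Limits}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Pi\leq S_n$ be any nontrivial group, let $\min_yP(y)\geq p_0$, and define $\Sigma$ and $\eta$ by \eqref{eqn:eta}. Then
\begin{equation}\label{eqn:main}
0\leq H(\bar\pi|\bfX)-\max_\bfB\Psi(\bfB)\leq C\,\Sigma\left(\frac{\beta}{\Sigma}\right)^{\frac1{11m}},
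\end{equation}
where $C$ depends only on $m$ and $p_0$. Moreover, there is a pattern $\bfB^*$, with regions $J^*_{ab}$, that has the following properties.
\begin{enumerate}
\item $\Psi(\bfB^*)\geq H(\bar\pi|\bfX)-C\eta^{1/m}\Sigma$.
\item The restrictions of the $\pi_{ab}$ to the regions $J^*_{ab}$ have joint entropy at most $C\eta\Sigma$ given $\bfX$.
\item For any $a\neq b$ and any estimator, the expected number of $i\notin J^*_{ab}$ with $\hat\pi_{ab}(i)=\pi_{ab}(i)$ is at most $\sqrt{3\eta}\,n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Start from the pattern of singletons, whose subgroup is $\Pi^m$. Apply Lem.~\ref{lem:step} as long as some overlap is at least $3\eta$. Each application raises $\sum_{a<b}|J_{ab}|$ by at least $\eta n$, so there are at most $m^2/\eta$ applications. There are none if $\eta>1/3$.

Let $\bfB^*$ be the final pattern. Then
\[
H(\pi\Gamma_{\bfB^*}|\bfX)=f(\Pi^m)-f(\Gamma_{\bfB^*})\leq C\eta\Sigma,
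\]
which proves 2). All overlaps of $\bfB^*$ are below $3\eta$. Lems.~\ref{lem:coset}--\ref{lem:dependence} therefore give
\[
H(\bar\pi|\bfX)=\Psi(\bfB^*)+\Delta(\bfB^*)+f(\Pi^m)-f(\Gamma_{\bfB^*})\leq\Psi(\bfB^*)+C\eta^{1/m}\Sigma.
\]
This proves 1), and with Lem.~\ref{lem:converse} it proves \eqref{eqn:main}.

Finally, even an estimator that is told $\pi\Gamma_{\bfB^*}$ guesses $\pi_{ab}(i)$ with probability at most $\E\max_j\Prob[\pi_{ab}(i)=j|\bfX,\pi\Gamma_{\bfB^*}]$. By the Cauchy--Schwarz inequality and \eqref{eqn:overlap}, the sum of these probabilities over $i\notin J_{ab}^*$ is at most $n\sqrt{q_{ab}(\bfB^*)}$. This proves 3).
\end{IEEEproof}

Thus a small base splits the correspondences into two classes. Those in the first have negligible entropy given the images. Those in the second cannot be guessed at all.

For a homogeneous group a pattern is a single partition, and the theorem takes a single-letter form. For $a\neq b$, let
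\[
I_{ab}=\max_{B\supseteq\{a,b\}}\IP(P_B),
\]
where $\IP(P_B)$ is the partition information of the images in $B$.

\begin{corollary}\label{cor:converse}
Let $\Pi$ be homogeneous, so that $R=n^{-1}\log M$. Let $\epsilon,\tau>0$ and suppose $\tau\IM\leq R$. With constants that may also depend on $\epsilon$ and $\tau$,
\[
0\leq\frac1nH(\bar\pi|\bfX)-\max_\calB\big[(|\calB|-1)R-D(P\|P_\calB)\big]\leq CR\left(\frac\beta{\log M}\right)^{\frac1{11m}}.
\]
If $I_{ab}\leq(1-\epsilon)R$, then every estimator of $\pi_{ab}$ is correct on an expected fraction at most $C(\beta/\log M)^{1/22}$ of the pixels. If $\IP\leq(1-\epsilon)R$, then such a pair $a,b$ exists.
\end{corollary}
\begin{IEEEproof}
Here $|\Gamma_\calB|=M^{|\calB|}$ and $\log M\leq\Sigma\leq C\log M$, which gives the first claim.

For the second claim we may assume that $\beta/\log M$ is below any chosen constant, as otherwise the bound is trivial. Suppose the partition $\bfB^*$ had a block $B$ containing $a$ and $b$. Splitting $B$ along a partition that attains $\IP(P_B)$ would raise $\Psi$ by at least $\epsilon\log M$. This contradicts part 1) of Thm.~\ref{thm:main} and Lem.~\ref{lem:converse}. So $J_{ab}^*=\emptyset$, and part 3) applies.

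For the last claim, let $\calB$ attain $\IP$, and take $a,b$ in different blocks. Let $B\supseteq\{a,b\}$ meet $k\geq2$ blocks, and merge these blocks to form $\calB'$. Then $D(P\|P_\calB)-D(P\|P_{\calB'})$ is the multiinformation among the $k$ blocks. It is at most $(k-1)\IP$ by the choice of $\calB$. It is at least $(k-1)\IP(P_B)$ by data processing. Hence $I_{ab}\leq\IP$.
\end{IEEEproof}

Table~\ref{tab:groups} lists homogeneous groups for which $\beta=o(\log M)$ as $n$ and $k$ grow. Several contain transformations that fix almost every pixel, and several contain transformations with $n/2$ or more cycles. The last row quotes \cite[Thm.~1.1]{HalasiLM2019}, which is not used in any of our proofs.

\begin{table}[t]
\centering
\caption{Homogeneous groups with small bases}\label{tab:groups}
\begin{tabular}{l|c|c}
Transformations & $\log M$ & Upper bound on $\beta$\\ \hline
Cyclic delays & $\log n$ & $1$\\
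Shifts, quarter turns, and reflections of a square torus & $\log 8n$ & $3$\\
Separate cyclic shifts of the rows of a $k\times k$ image & $k\log k$ & $k$\\
Shuffles of $k$ equal tiles & $\log k!$ & $k$\\
Row and column permutations of a $k\times k$ image & $2\log k!$ & $k$\\
Relabelings of a $d$-uniform hypergraph on $k$ vertices, $d$ fixed & $\log k!$ & $2k$\\
Any primitive group & at least $\log n$ & $2\log M/\log n+24$
\end{tabular}
\end{table}

\begin{remark}\label{rem:base}
Some condition on $\beta$ is necessary. Let $\Pi$ swap $n/2$ disjoint pairs of pixels independently, so that $\beta=\log_2M$. Take two images and a fixed positive $P$ with mutual information above $\frac12\log2$. Then $\max\Psi=0$. Yet each swap retains a fixed positive equivocation, so $H(\bar\pi|\bfX)$ is linear in $n$.

For homogeneous groups, a large base always comes from bounded orbits. Indeed, $\beta=o(\log M)$ if and only if, for each fixed $k\geq 2$, the subgroups whose orbits all have size at most $k$ have order $M^{o(1)}$. In one direction, such a subgroup has order at most $k^\beta$. In the other, fix pixels in orbits larger than $k$ for as long as possible. This takes at most $\log M/\log k$ steps and leaves such a subgroup $K$. At most $\log_2|K|$ further pixels complete a base.
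\end{remark}

\section{Universal Registration: Relationship to Equivocation}\label{sec:universal}

We now compare the MM decoder with a channel-aware decoder that sees slightly noisier images. The group is again arbitrary.

Fix $\delta\in(0,1/2]$. Obtain $\bfx^\delta$ from $\bfx$ by replacing each pixel of each image $a$, independently with probability $\delta$, by a fresh draw from the marginal $P_a$. This channel commutes with the maps $\bfx\mapsto\bfx_g$. Let $P_\delta$ be the resulting pixel law. It is a mixture of laws $P_\calB$, so $P_\delta\geq p_0^m$. Write $H_\delta$ for the equivocation and $P_{e,\delta}$ for the ML error probability when the pixel law is $P_\delta$.

In this section we assume $\IP\geq\tau\IM>0$, and constants may also depend on $\tau$ and $\delta$. For two images one may take $\tau=1$.

\subsection{Types and Noise}

Right multiplication by a diagonal element changes neither $w(g)$ nor the type of $\bfx_g$. So we let $g$ range over the group $\{\id\}\times\Pi^{m-1}$, and let $\hat g$ be the representative of $\pi^{-1}\hat\pi_{\rm MM}$ in this group. We say that $g$ \emph{wins} at $\bfx$ if $H(\hat P(\bfx_g))\leq H(\hat P(\bfx))$. Thus $\hat g$ always wins at $\tX$. Define
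\[
\zeta_g(\bfx)=\sqrt n\left(\frac{\theta\, w(g)}n+\|\hat P(\bfx_g)-P\|\right).
\]

\begin{lemma}\label{lem:single}
For every fixed $g$ and every $s\geq0$,
\[
\Prob[g\text{ wins at }\tX,\ \zeta_g(\tX)\geq s]\leq Ce^{-cs^2}.
\]
\end{lemma}
\begin{IEEEproof}
The $i$th tuple of $\tX_g$ has law $P_\calB$, where $\calB$ groups the images by the value of $g_a(i)$. Exactly $w=w(g)$ of these partitions have more than one block. By convexity and \eqref{eqn:close}, the mean type $\bar P=\E\hat P(\tX_g)$ satisfies
\[
D(\bar P\|Q)\leq\IM-\frac wn\IP,\qquad\|\bar P-P\|\leq\frac{C\theta w}n.
\]
Let $u=\|\hat P(\tX_g)-\bar P\|+\|\hat P(\tX)-P\|$. McDiarmid's inequality, applied to each entry of the two types, gives $\Prob[\sqrt n\,u\geq s]\leq Ce^{-cs^2}$.

For $T_0\in\{P,\bar P\}$ and any law $T$,
\[
D(T\|Q)-D(T_0\|Q)=\sum_y\big(T(y)-T_0(y)\big)\log\frac{T_0(y)}{Q(y)}+D(T\|T_0).
\]
By \eqref{eqn:close} and the $\chi^2$ bound, this is at most $C(\theta\|T-T_0\|+\|T-T_0\|^2)$ in absolute value. So if $g$ wins, then
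\[
\tau\theta^2w/n\leq C(\theta u+u^2).
\]
When $u\leq\theta$ this gives $\theta w/n\leq Cu$. When $u>\theta$ the same bound holds because $w\leq n$. In both cases $\zeta_g(\tX)\leq C\sqrt n\,u$.
\end{IEEEproof}

A union bound over $g$ would lose a factor $M^{m-1}$ in this estimate. The next lemma, a form of the spreading phenomenon of \cite{AhlswedeG1976}, lets us avoid that loss. Put $\rho=\delta^m\leq1/4$.

\begin{lemma}\label{lem:spread}
Let $U,V$ be sets such that $\Prob[\bfx^\delta\in V]\geq1-\rho/2$ for all $\bfx\in U$. Then for every law $T$ on $[r]^m$ and $\bfY\sim T^n$,
\[
T^n(U)\leq4\,\Prob[\bfY^\delta\in V]^{1+\rho/2}.
\]
\end{lemma}
\begin{IEEEproof}
Assume $T^n(U)>0$, and let $\mu=T^n(\cdot|U)$. By the chain rule,
\[
\log\frac1{T^n(U)}=D(\mu\|T^n)=\sum_id_i,
\]
where $d_i$ is the conditional divergence of the $i$th tuple from $T$, given all earlier tuples. By the chain rule and convexity, the divergence between the marginals on a set $A\subseteq[n]$ is at most $\sum_{i\in A}d_i$.

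Each tuple is entirely replaced with probability $\rho$. Given the set of replaced pixels, the output of the channel depends on the input only through the other tuples. So the divergence between the two output laws is at most $(1-\rho)\sum_id_i$. Data processing on the event $V$ now gives
\[
\Big(1-\frac\rho2\Big)\log\frac1{\Prob[\bfY^\delta\in V]}-\log2\leq(1-\rho)\log\frac1{T^n(U)}.
\]
The result follows since $(1-\rho/2)/(1-\rho)\geq1+\rho/2$ and $2^{1/(1-\rho)}\leq4$.
\end{IEEEproof}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:universal}
Let $\Pi\leq S_n$ be any nontrivial group. Suppose $\min_yP(y)\geq p_0$ and $\IP\geq\tau\IM>0$. Then, for every $\alpha>0$,
\begin{align}
\Prob[\text{MM misaligns at least }\alpha n\text{ pixels}]&\leq\frac{C(1+H_\delta)}{\alpha^2n\IM},\label{eqn:almost}\\
P_e(\text{MM})&\leq C\,(P_{e,\delta})^{c}.\label{eqn:exact}
\end{align}
The constants depend only on $m,p_0,\tau,\delta$, and not on $n$ or $\Pi$.
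\end{theorem}
\begin{IEEEproof}
Let $V$ be a set with $P_\delta^n(V)\geq1-\varepsilon$ such that, for every $\bfx$, at most $\ell$ elements $g$ have $\bfx_g\in V$. We will choose $V$ at the end. Let
\[
U=\{\bfx:\Prob[\bfx^\delta\in V]\geq1-\rho/2\}.
\]
Markov's inequality gives $P^n(U^c)\leq2\varepsilon/\rho$.

Let $U_g$ and $V_g$ be the images of $U$ and $V$ under $\bfx\mapsto\bfx_g$. For $\bfY\sim T^n$, put $v_g(T)=\Prob[\bfY^\delta\in V_g]$. The noise commutes with $g$, so Lem.~\ref{lem:spread} applies to $U_g$ and $V_g$. For every law $T$ we thus have
\begin{equation}\label{eqn:vg}
T^n(U_g)\leq4v_g(T)^{1+\rho/2},\qquad\sum_gv_g(T)\leq\ell.
\end{equation}

Group the types $T'$ into classes according to the vector $(\lceil\sqrt{nT'(y)}\,\rceil)_y$, and choose a representative $T$ in each class. Two positive integers $k,k'$ whose square roots have the same ceiling satisfy $(k-k')^2\leq4k$. The $\chi^2$ bound therefore gives $nD(T'\|T)\leq4r^m$ within a class. Also, at most $C(s+1)^{r^m}$ classes contain a type within distance $(s+1)/\sqrt n$ of $P$. This holds because $|\sqrt{T'(y)}-\sqrt{P(y)}|\leq\|T'-P\|/\sqrt{p_0}$.

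Let $\mathcal E_{g,T}$ be the set of $\bfx\in U$ at which $g$ wins and $\hat P(\bfx_g)$ is in the class of $T$. For such $\bfx$,
\[
P^n(\bfx)\leq e^{-nH(\hat P(\bfx))}\leq e^{-nH(\hat P(\bfx_g))}\leq e^{4r^m}T^n(\bfx_g).
\]
Summing over $\bfx$ and using \eqref{eqn:vg},
\begin{equation}\label{eqn:change}
P^n(\mathcal E_{g,T})\leq Cv_g(T)^{1+\rho/2}.
\end{equation}
Take the geometric mean of this bound and that of Lem.~\ref{lem:single}, with weight $1/(1+\rho/2)$ on the former. This yields
\[
P^n\big(\mathcal E_{g,T}\cap\{\zeta_g\geq s\}\big)\leq Cv_g(T)\,e^{-cs^2}.
\]
Now split the event $\zeta_{\hat g}\geq s$ into the ranges $s+j\leq\zeta_{\hat g}<s+j+1$, for $j\geq0$. In each range, sum over $g$ by \eqref{eqn:vg} and then over the possible classes. We obtain
\begin{equation}\label{eqn:master}
\Prob[\zeta_{\hat g}(\tX)\geq s]\leq\frac{2\varepsilon}\rho+C\ell\sum_{j\geq0}(s+j+1)^{r^m}e^{-c(s+j)^2}\leq\frac{2\varepsilon}\rho+C\ell e^{-c_1s^2}
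\end{equation}
for a constant $c_1>0$.

To prove \eqref{eqn:almost}, take $s=\alpha\theta\sqrt n$, $\ell=e^{c_1s^2/2}$, and
\[
V=\Big\{\bfx:\ \ell\,P_\delta^n(\bfx)\geq\sum_gP^n_\delta(\bfx_g)\Big\}.
\]
At most $\ell$ elements $g$ have $\bfx_g\in V$. The nonnegative variable $\log\big(\sum_gP_\delta^n(\bfx_g)/P_\delta^n(\bfx)\big)$ has mean $H_\delta$ under $P_\delta^n$, so we may take $\varepsilon=H_\delta/\log\ell$. The right side of \eqref{eqn:master} is then at most $C(1+H_\delta)/s^2$. Since $w(\hat g)\geq\alpha n$ implies $\zeta_{\hat g}\geq s$, this proves \eqref{eqn:almost}.

To prove \eqref{eqn:exact}, take $\ell=1$ and
\[
V=\{\bfx:P_\delta^n(\bfx)>P_\delta^n(\bfx_g)\text{ for all }g\neq\id\}.
\]
When the aligned images lie outside $V$, ML with uniform tie-breaking errs with probability at least $1/2$. So we may take $\varepsilon=2P_{e,\delta}$, and we may assume $\varepsilon<1$.

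It remains to treat errors with $\zeta_{\hat g}<s$. Every representative $T$ that can then occur has $n\chi^2(T\|P)\leq C(s+1)^2$. The sets $V_g$ are disjoint, so the Cauchy--Schwarz inequality gives
\[
\sum_{g\neq\id}v_g(T)\leq\Prob[\bfY^\delta\notin V]\leq\sqrt\varepsilon\,\big(1+\chi^2(T\|P)\big)^{n/2}\leq C\sqrt\varepsilon\,e^{Cs^2}.
\]
Summing \eqref{eqn:change} over these classes and adding \eqref{eqn:master},
\[
P_e(\text{MM})\leq C\big(\varepsilon+e^{-c_1s^2}+\sqrt\varepsilon\,e^{Cs^2}\big).
\]
Choosing $s^2$ to be a small constant multiple of $\log(1/\varepsilon)$ proves \eqref{eqn:exact}.
\end{IEEEproof}

The fixed noise level $\delta$ may be as small as we like. In this sense universality does not move the threshold for any group, even one whose threshold is unknown. For groups with small bases, Thm.~\ref{thm:main} locates it.

\begin{corollary}\label{cor:achieve}
Let $\Pi\leq S_n$ be any nontrivial group, with rate $R$ and base size $\beta$, and let $\epsilon,\tau>0$. Suppose $\min_yP(y)\geq p_0$, $\IP\geq\tau\IM$, and $\IP\geq(1+\epsilon)R$. Then, for every $\alpha>0$,
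\[
\Prob[\text{MM misaligns at least }\alpha n\text{ pixels}]\leq\frac C{\alpha^2}\left(\frac\beta{\log M}\right)^{\frac1{11m}},
\]
where $C$ depends only on $m,p_0,\tau,\epsilon$. If no nontrivial element of $\Pi$ fixes more than $\gamma_nn$ pixels, with $\gamma_n<1$, then the choice $\alpha=1-\gamma_n$ bounds $P_e(\text{MM})$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eqn:close}, $\|P_\delta-P\|\leq C\delta\theta$. Every law $T$ on the segment from $P$ to $P_\delta$ has $T\geq p_0^m$ and $D(T\|T_\calB)\leq D(T\|Q)\leq\IM$. Hence $|\log(T/T_\calB)|\leq C\theta$. Up to an additive constant, this logarithm is the gradient of $T\mapsto D(T\|T_\calB)$. Therefore
\[
\IP(P_\delta)\geq\IP-C\delta\IM\geq(1-C\delta/\tau)\IP,
\]
where $C$ depends only on $m$ and $p_0$. Fix $\delta$ so that the right side is at least $\IP/(1+\epsilon)\geq R$.

By Lem.~\ref{lem:converse}, $\max\Psi=0$ for the law $P_\delta$. Its multiinformation is at most $\IM$, so Thm.~\ref{thm:main} gives $H_\delta\leq C\Sigma(\beta/\Sigma)^{1/(11m)}$. Moreover $\log M\leq nR\leq n\IM$, so $\log M\leq\Sigma\leq2n\IM$. Substituting in \eqref{eqn:almost} and using $1\leq\beta\leq\log_2M$ proves the bound. Finally, $\hat g\neq\id$ implies $w(\hat g)\geq(1-\gamma_n)n$.
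\end{IEEEproof}

Consider homogeneous groups with $\beta=o(\log M)$ and $n\IM=O(\log M)$. Cors.~\ref{cor:converse} and \ref{cor:achieve} then meet at
\[
n\IP=\log M.
\]
For two images the condition on $\IM$ is not needed, since $\tau=1$ works on both sides of the threshold. For a given pair of images the threshold is $nI_{ab}=\log M$. It is attained by running MM on a set $B$ that achieves $I_{ab}$, although choosing $B$ uses knowledge of $P$.

As an example, take a uniform binary image and its copy through a binary symmetric channel with fixed crossover probability $p\in(0,1/2)$. Cut the copy into $k$ tiles and shuffle them. As $k\to\infty$, the threshold is $\log k/(\log2-h(p))$ pixels per tile, where $h$ is the binary entropy. The MMI decoder attains it without knowing $p$, although $M$ is exponential in $n$ and $\gamma_n\to1$.

For a second example, take three $\pm1$ images with $P(y)=(1+\vartheta y^1y^2y^3)/8$ and $0<\vartheta\leq1/2$. Any two of them are independent, so pairwise registration is impossible. Yet $\IP=\IM/2$. For any group in Table~\ref{tab:groups}, MM therefore aligns almost all pixels of the three images once $n\IM\geq(2+\epsilon)\log M$.

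\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ pixels with a joint law bounded below, we determined the equivocation of multi-image registration up to an error governed by the base size of the group. For homogeneous groups with small bases and total multiinformation $O(\log M)$, the threshold for aligning almost all pixels depends on the group only through its order. It depends on the channel only through the partition information, and the MM decoder reaches it without knowing the channel.

Several questions remain. The exponents in our error terms have not been optimized, and they are too weak to identify second-order terms. For groups with large bases, Thm.~\ref{thm:universal} compares universal and channel-aware decoding but does not evaluate the threshold. Such groups include binary linear codes acting by swaps, so an evaluation would have to contain their decoding thresholds. We have also not treated sparse images, for which $p_0\to0$, or spatially dependent pixels. Finally, all decoders here search the whole group, and we do not know for which groups the threshold can be reached efficiently.

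\begin{thebibliography}{99}

\bibitem{ViolaW1997} P.~Viola and W.~M. Wells III, ``Alignment by maximization of mutual information,'' \emph{Int. J. Comput. Vis.}, vol.~24, no.~2, 1997.

\bibitem{SteinZM1996} J.~Stein, J.~Ziv, and N.~Merhav, ``Universal delay estimation for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{RamanV2017} R.~K. Raman and L.~R. Varshney, ``Universal joint image clustering and registration using partition information,'' arXiv:1701.02776, 2017.

\bibitem{RamanV2020} R.~K. Raman and L.~R. Varshney, ``Finite-sample analysis of image registration,'' arXiv:2001.03869, 2020.

\bibitem{CullinaMK2018} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{DaiCK2019} O.~E. Dai, D.~Cullina, and N.~Kiyavash, ``Database alignment with Gaussian features,'' in \emph{Proc. Int. Conf. Artif. Intell. Stat.}, 2019.

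\bibitem{WuXY2022} Y.~Wu, J.~Xu, and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~8, 2022.

\bibitem{VassauxM2025} L.~Vassaux and L.~Massouli\'e, ``The feasibility of multi-graph alignment: a Bayesian approach,'' arXiv:2502.17142, 2025.

\bibitem{WangH2026} R.~Wang and J.~Hu, ``Shared information governs multi-view planted matching,'' arXiv:2611.32892, 2026.

\bibitem{CsiszarN2004} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.

\bibitem{ChanAZKL2016} C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, T.~Kaced, and T.~Liu, ``Info-clustering: A mathematical theory for data clustering,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~1, 2016.

\bibitem{NilesWeedZ2020} J.~Niles-Weed and I.~Zadik, ``The all-or-nothing phenomenon in sparse tensor PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020.

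\bibitem{KudekarKMPSU2017} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{KoppartyRSW2018} S.~Kopparty, N.~Ron-Zewi, S.~Saraf, and M.~Wootters, ``Improved decoding of folded Reed--Solomon and multiplicity codes,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2018.

\bibitem{FederL1998} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.

\bibitem{AhlswedeG1976} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, no.~6, 1976.

\bibitem{McDiarmid1989} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

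\bibitem{HalasiLM2019} Z.~Halasi, M.~W. Liebeck, and A.~Mar\'oti, ``Base sizes of primitive groups: bounds with explicit constants,'' \emph{J. Algebra}, vol.~521, 2019.

\end{thebibliography}

\end{document}
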